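# Instance-Optimal Policy Learning with Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PoLeCe rule of Chernozhukov, Lee, Rosen and Sun selects a policy and reports a lower confidence bound on its welfare. Its regret bound is proportional to a critical value for the whole menu, which is of order $\sqrt{\log p}$ for $p$ policies and $\sqrt J$ for allocations among $J$ programs. We give a rule with the same reporting guarantee that adapts to each welfare vector. With independent estimates, it certifies every welfare level that any competing rule can deliver net of $O(\sqrt{\log\log p})$, respectively $O(\sqrt{\log\log J})$, standard errors. The competitor may know the standardized instance up to relabeling and may use all but an arbitrarily small fixed share of the sample. With correlated estimates, the same holds against risk-aware rules tuned in hindsight. For allocations and for correlated menus, the iterated logarithm is necessary.

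`Keywords:` budget allocation, certified decisions, instance optimality

`JEL classification codes:` C12, C44.

## 1. Introduction

A decision maker (DM) must pick a policy from a menu $\Pi$ using noisy estimates of welfare $V$, and must announce how much welfare her choice will deliver. The announcement should rarely be too high. It should also be close to the best attainable welfare $V_{\max}$. How close can it be?

Chernozhukov, Lee, Rosen and Sun (2026), henceforth CLRS, propose to maximize a simultaneous lower confidence band. Their main result (Proposition 3) shows that the choice $\hat\pi$ and the report $L$ of this rule, PoLeCe, satisfy

$$\Pr\{V(\hat\pi)\ge L\}\ge1-\alpha \tag{1}$$

and, with probability at least $1-\alpha-\beta$,

$$V_{\max}-V(\hat\pi)\le V_{\max}-L\le s_0\,(q_{1-\beta,\Pi_0}+q_{1-\alpha,\Pi}), \tag{2}$$

up to approximation errors. Here $\Pi_0$ is the set of best policies, $s_0$ is their smallest standard error, and $q_{u,A}$ is the $u$-quantile of the largest standardized error over $A$.

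The factor $q_{1-\alpha,\Pi}$ does not depend on $V$. It can be as large as $\sqrt{2\log p}$ for $p$ policies. In the application of CLRS, where a budget is divided among $J$ independently evaluated programs, it grows like $\sqrt{J/2}$. The DM pays this price even when good policies are easy to find.

We propose a rule that satisfies (1) and never reports less than PoLeCe run at a slightly higher confidence level. We prove three results.

1. **Finite menus.** The global critical value can be replaced by one in which each inferior policy is recentered at its true welfare (Proposition 1). Up to $O(\sqrt{\log\log p})$ standard errors, the report matches the true welfare of a risk-aware rule tuned in hindsight. With independent estimates it matches that of every rule, on average over relabelings (Proposition 2).
2. **Allocations.** One explicit functional determines, at every instance, which welfare levels can be reached. When it exceeds a multiple of $\log\log J$, our rule certifies the level (Proposition 3). Otherwise no rule can reliably clear that level by more than $O(\sqrt{\log\log J})$ standard errors (Proposition 4).
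3. **Limits.** No rule satisfying (1) avoids the iterated logarithm (Proposition 5). Every rule that maximizes a fixed confidence band can be worse than ours by a factor $J^{1/2-o(1)}$ (Proposition 6).

To illustrate, suppose that all programs have standard error $\sigma$, that half of them tie for best, and that the others trail by $3\sigma\sqrt{\log J}$. The bound (2) is of order $\sigma$. Ours is of order $\sigma\sqrt{(\log\log J)/J}$.

Three lines of work are close to ours. The first concerns guarantees for a selected option. Andrews and Chen (2026) show that rules built from confidence sets form an essentially complete class, which leaves the choice of set open. Andrews, Kitagawa and McCloskey (2024) and Zrnic and Fithian (2025) give adaptive bounds for a given selection rule, and Online Appendix I of CLRS screens out inferior policies. Ponomarev and Semenova (2025) bound $V_{\max}$ itself, and Xu (2026) constructs pointwise bands for Gaussian fields. We know of no result in this line that compares the report with what all rules can deliver at a given instance.

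The second line selects on one part of the data and tests on another (Cox, 1975; Thomas, Theocharous and Ghavamzadeh, 2015). Swaminathan and Joachims (2015) tune a variance penalty on held-out data. Spiess, Syrgkanis and Wang (2021) and Bastani, Bastani and McLaughlin (2025) choose policies to pass a later significance test. We use these ideas, together with the Gaussian splitting of Rasines and Young (2023) and Leiner et al. (2025). Our contribution is to identify a very small list of candidates and to prove that nothing outside it does much better.

The third line is compound decision theory, from which we take the permutation benchmark (Robbins, 1951; Greenshtein and Ritov, 2009; Weinstein, 2021; Liang and Han, 2025). Chen et al. (2026) compete with a prespecified class of threshold rules, and Petrou-Zeniou (2026) gives confidence bands for posterior means in a random-effects model. Our shortlists resemble the thresholding of Donoho and Jin (2009).

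Section 2 defines the rule and the benchmark. Section 3 states the guarantees, Section 4 discusses computation and an example, and Section 5 concludes. The appendix contains the proofs.

## 2. Validated Policy Choice

### 2.1. Setting

Except in Section 3.1, the estimates are exactly Gaussian:

$$\hat V(\pi)=V(\pi)+s(\pi)Z_\pi .$$

The standard errors $s(\pi)>0$ are known, and $Z$ is centered Gaussian with unit variances and known correlations. A *finite menu* has $p$ policies and arbitrary correlations. In the *allocation problem*, $\Pi$ is the simplex in $\mathbb R^J$ and $V(\pi)=\pi'R$. The estimates $\hat R_j\sim N(R_j,\sigma_j^2)$ are independent, so $s(\pi)^2=\sum_j\pi_j^2\sigma_j^2$. Nothing is assumed about $V$, $R$, or the ratios of standard errors.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_u=\Phi^{-1}(u)$. The letter $C$ denotes sufficiently large universal constants. Fix $0<\gamma<\alpha<1/2$, $\beta\in(0,1/2)$ and $\varepsilon\in(0,1/8]$.

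We say that $V+sZ/h$ has *precision* $h$. It corresponds to a share $h^2$ of the sample. Put $a=\sqrt{1-\varepsilon}$ and $b=\sqrt\varepsilon$, simulate an independent copy $Z'$ of $Z$, and set

$$\hat V_1=\hat V+(b/a)sZ',\qquad \hat V_2=\hat V-(a/b)sZ'.$$

These two parts are independent, with standard errors $\hat s_1=s/a$ and $\hat s_2=s/b$. Their standardized errors are denoted by $Z_1$ and $Z_2$. In the allocation problem we split $\hat R$ in the same way.

### 2.2. The Rule

The first part nominates candidates, each with a critical value $c$. The second part gives candidate $\pi$ the bound $\hat V_2(\pi)-c\,\hat s_2(\pi)$. One further candidate is the choice of PoLeCe on the full data at level $1-\alpha+\gamma$, with its own bound $L^{\rm P}$. The *validated rule* selects the candidate $\hat\pi$ with the largest bound and reports that bound as $L$.

*Finite menus.* For $k=0,1,2,\dots$, nominate

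$$\hat\pi_k\in\arg\max_\pi\{\hat V_1(\pi)-k\hat s_1(\pi)\},\quad\text{with critical value } c_k=z_{1-\gamma/((k+1)(k+2))}.$$

*Allocations.* Define $\lambda_i$ by $\bar\Phi(\lambda_i)=2^{-i}$. Let $D$ be the first index with $\lambda_D\ge\sqrt{2\log J}+1/\varepsilon$, so that $1+\log_2J\le D\le C(\log J+\varepsilon^{-2})$. Put $\xi=2\sqrt{\log(2D^2/\gamma)}$. For $1\le i\le D$ and $1\le k\le J$, let $A_{ik}$ contain the $k$ programs with the largest values of $\hat R_{1j}-\lambda_i\sigma_j/a$. Nominate

- (F) the allocation with $\pi_j\propto1/\sigma_j$ on $A_{ik}$, with critical value $\xi$;
- (S) every allocation supported on $A_{ik}$, with critical value $2\sqrt k+\xi$.

A cost such as $\gamma$ is unavoidable. At $V\equiv t$, PoLeCe at level $1-\alpha$ reports more than $t$ with probability exactly $\alpha$. If the underlying covariance matrix is nonsingular, a report that satisfies (1) and is never below that of PoLeCe must therefore equal it almost surely.

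### 2.3. The Benchmark

For a welfare level $t$, define the standardized instance $\mu=\mu(t)$ by

$$\mu_\pi=\frac{V(\pi)-t}{s(\pi)}\quad\text{(finite menus)},\qquad \mu_j=\frac{R_j-t}{\sigma_j}\quad\text{(allocations)}.$$

At any one instance, the rule that ignores the data and names the best policy is unbeatable. With independent estimates, we exclude this rule by hiding the labels. For a permutation $\rho$, let $R^\rho_j=t+\sigma_j\mu_{\rho(j)}$, and define $V^\rho$ likewise on a finite menu. With equal standard errors this just reorders the true values.

A *competitor* $\tilde\pi$ is any selection rule, possibly randomized. It may depend on $t$, $\mu$ and the standard errors, but it is not told $\rho$. We write $\overline{\Pr}$ and $\bar{\mathrm E}$ when $\rho$ is uniform and both the data and the welfare come from the permuted instance. For a rule that treats the standardized estimates symmetrically, this is its performance at the original instance.

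We score a competitor by its true risk-adjusted welfare $V(\tilde\pi)-Ks(\tilde\pi)$. It need not report anything. If it does issue a report satisfying (1), its true welfare is at least that report with probability $1-\alpha$, so the comparisons below also apply to the report.

## 3. Formal Guarantees

### 3.1. Reporting Guarantee and Regret Bound

In this subsection the menu is finite and the estimates need not be Gaussian. The parts $(\hat V_1,\hat s_1)$ and $(\hat V_2,\hat s_2)$ come from independent subsamples with shares $a^2$ and $b^2$. We use the conditions of CLRS, applied also to the subsamples.

- **(G)** For the full sample and for each part, the law of the studentized errors is within $r_n$ of the law of $Z$ on every rectangle.
- **(B)** With probability at least $1-\delta_n$, the same holds for the bootstrap law used by PoLeCe.
- **(SE)** With probability at least $1-\theta_n$, the ratios $a\hat s_1/s$ and $b\hat s_2/s$ are within $\nu_n\le1/2$ of one on all of $\Pi$.

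Assume $r_n<\min(\alpha-\gamma,\beta,1/4)$. In the Gaussian setting all four error terms vanish. Put

$$\kappa_k=2(c_k+z_{1-\beta})/b\le8\sqrt{\varepsilon^{-1}\log\{(k+2)/(\gamma\beta)\}}.$$

The *recentered critical value* $q_k(t)$ is the $(1-\beta)$-quantile of

$$\max\{Z_\pi+a\mu_\pi+2\nu_n|\mu_\pi|\ :\ \mu_\pi<\kappa_k\},$$

with $\max\emptyset=-\infty$. Let $s_0=\min_{\Pi_0}s$ and $\hat s_0=\min_{\Pi_0}\hat s$.

**Proposition 1** (Reporting Guarantee and Regret Bounds). *Assume (G) and (B).*

*(a) $\Pr\{V(\hat\pi)\ge L\}\ge1-\alpha-3r_n-\delta_n$.*

*(b) With probability at least $1-\alpha-\beta-4r_n-\delta_n$,*
$$V_{\max}-V(\hat\pi)\le V_{\max}-L\le\hat s_0\,(q_{1-\beta,\Pi_0}+q_{1-\alpha+\gamma+r_n,\Pi}).$$

*(c) Assume also (SE). Suppose that $x>0$ and an integer $k\ge0$ satisfy*
$$q_k(V_{\max}-xs_0)<k\le(a-2\nu_n)x-z_{1-\beta}.$$
*Then $V_{\max}-L\le xs_0$ with probability at least $1-3\beta-3r_n-\theta_n$.*

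Parts (a) and (b) preserve the theorem of CLRS. Part (c) improves it, because good policies leave the critical value and inferior ones are discounted by their true shortfalls.

For example, take the Gaussian setting with equal standard errors. Allow any number of best policies, and let every other policy trail by more than $(q_{1-\beta,\Pi}/a+\kappa_0)s_0$. Then $k=0$ and $x=\kappa_0$ are allowed, and the bound does not depend on $p$. The screening step of CLRS leaves a policy untouched until its estimate trails by more than $4q_{1-\alpha,\Pi}s_0$.

### 3.2. Optimality on Finite Menus

We return to exact Gaussianity. Let $K(x)=C\varepsilon^{-1}\sqrt{\log\{(x+2)/(\gamma\beta)\}}$.

**Proposition 2** (Comparison with Other Rules). *Let $\tilde V$ have precision $h=1-4\varepsilon$. The following hold for every $V$ and $t$.*

*(a) Let the correlations be arbitrary. Suppose $\tilde\pi$ maximizes $\tilde V-\tilde k s/h$, where $\tilde k\in[0,\bar k]$ may depend on both $\tilde V$ and $V$. Then*
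$$\Pr(L\ge t)\ge\Pr\{V(\tilde\pi)-K(\bar k)s(\tilde\pi)\ge t\}-\beta .$$

*(b) Let the estimates be independent, and put $\bar k=\sqrt{2\log(p/\beta)}$. For every competitor based on $\tilde V$,*
$$\Pr(L\ge t)\ge\overline{\Pr}\{V(\tilde\pi)-K(\bar k)s(\tilde\pi)\ge t\}-3\beta .$$

Empirical welfare maximization, PoLeCe and screened PoLeCe all have penalties $O(\sqrt{\log p})$. For them, and in part (b), $K(\bar k)=O(\sqrt{\log\log p})$.

### 3.3. Optimality in the Allocation Problem

An allocation rule can choose both how many programs to fund and how to weight them. For $h>0$ define

$$g_h(y)=\sum_j\phi(y-h\mu_j),\qquad m_h(y)=\frac{\sum_j\mu_j\phi(y-h\mu_j)}{g_h(y)},\qquad I_h(\mu)=\int(m_h(y))_+^2\,g_h(y)\,dy.$$

Thus $m_h(y)$ is the mean standardized return of a randomly drawn program whose $t$-statistic equals $y$. Put

$$K_J=C\varepsilon^{-3/2}\sqrt{\log\frac{\log(2J)}{\varepsilon\gamma\beta}}.$$

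**Proposition 3** (Certified Welfare for Allocations). *The validated rule satisfies (1) and $L\ge L^{\rm P}$. For every $R$, $\sigma$ and $t$,*
$$I_{1-3\varepsilon}(\mu(t))\ge K_J^2\quad\Longrightarrow\quad\Pr(L\ge t)\ge1-\beta .$$
*For such $t$, $V_{\max}-V(\hat\pi)\le V_{\max}-L\le V_{\max}-t$ with probability at least $1-\alpha-\beta$.*

The same functional limits every rule.

**Proposition 4** (Instance Optimality). *Fix any $R$, $\sigma$ and $t$.*

*(a) Every competitor with precision $h>0$ satisfies*
$$\bar{\mathrm E}\left[\left(\frac{V(\tilde\pi)-t}{s(\tilde\pi)}\right)_+^2\right]\le12\,I_{h+\varepsilon}(\mu(t))+\frac{512}{\varepsilon^2}.$$

*(b) Suppose that, for some $\delta\in(0,1]$, some competitor with precision $1-4\varepsilon$ has*
$$\overline{\Pr}\{V(\tilde\pi)-4\delta^{-1/2}K_J\,s(\tilde\pi)\ge t\}\ge\delta .$$
*Then the validated rule has $\Pr(L\ge t)\ge1-\beta$.*

Part (b) is our main result. One rule, which knows neither $R$ nor $t$, matches all competitors at all instances. Its advantage in sample size is a factor $1+O(\varepsilon)$, and the number of programs enters only through $\sqrt{\log\log J}$.

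Correlated returns cost at most a condition number. Suppose that $\underline c\,\mathrm{diag}(\sigma^2)\preceq\mathrm{Var}(\hat R)\preceq\bar c\,\mathrm{diag}(\sigma^2)$. By adding noise, the DM obtains independent estimates with variances $\bar c\sigma_j^2$. The competitor's data can likewise be simulated from independent estimates with variances $\underline c\sigma_j^2$. Part (b) then holds with the sample-size factor and $K_J^2$ multiplied by $\bar c/\underline c$.

### 3.4. The Role of the Iterated Logarithm

**Proposition 5** (Necessity). *Fix $h\in[1/2,1]$.*

*(a) There are finite menus with $p\to\infty$ such that every rule satisfying (1) at all $V$ has $\Pr(L\ge t)\le\alpha+o(1)$ at some $(V,t)$ with the following property. A risk-aware rule with precision $h$ and a fixed penalty at most $\sqrt{\log p}$ has $V(\tilde\pi)-\frac1{10}\sqrt{\log\log p}\;s(\tilde\pi)\ge t$ with probability $1-o(1)$.*

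*(b) There are allocation problems with $J\to\infty$ such that every rule satisfying (1) at all $R$ has $\Pr(L\ge t)\le\alpha+o(1)$ at some $(R,t)$ with the following properties. First, $I_h(\mu(t))\ge\frac1{100}\log\log J$. Second, a competitor with precision $h$ has $V(\tilde\pi)-\frac1{10}\sqrt{\log\log J}\;s(\tilde\pi)\ge t$ with $\overline{\Pr}$-probability $1-o(1)$.*

Hence the dependence on $p$ in Proposition 2(a) and on $J$ in Propositions 3 and 4(b) has the optimal order.

## 4. Implementation and Example

### 4.1. Computing the Rule

On a finite menu, the candidates lie on the estimated efficient frontier. Each needs to be validated only at the smallest $k$ that selects it. In the allocation problem, the candidates (F) require $D$ sorts and running sums. The candidates (S) require at most $DJ$ second-order cone programs of the kind that PoLeCe solves.

### 4.2. Equal Standard Errors

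Let $\sigma_j=1$, $\Delta_j=V_{\max}-R_j$ and $h=1-3\varepsilon$. The Cauchy–Schwarz inequality gives, for every $\lambda$,

$$I_h(\mu)\ge\Big(\sum_j\mu_j\bar\Phi(\lambda-h\mu_j)\Big)_+^2\Big/\sum_j\bar\Phi(\lambda-h\mu_j). \tag{3}$$

Fix any $\lambda$ and put $P_j=\bar\Phi(\lambda+h\Delta_j)$. Apply (3) at $t=V_{\max}-x$ with threshold $\lambda+hx$. Proposition 3 then shows that, with probability at least $1-\beta$,

$$V_{\max}-L\le\frac{\sum_j\Delta_jP_j}{\sum_jP_j}+\frac{K_J}{\sqrt{\sum_jP_j}}. \tag{4}$$

The first term is the average shortfall on a shortlist. The second is the cost of certifying that shortlist.

Now let $R_j=0$ on a nonempty set $S$ and $R_j=-3\sqrt{\log J}$ elsewhere. At $\lambda=0$ we have $\sum_jP_j\ge|S|/2$ and $\sum_j\Delta_jP_j\le1$. The right side of (4) is then at most $4K_J/\sqrt{|S|}$, while that of (2) is at least $(1-o(1))\sqrt{J/(2|S|)}$. A better confidence band cannot close this gap.

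**Proposition 6** (Monotone Reports). *Let $\alpha<1/3$ and $J\to\infty$. Consider a rule that satisfies (1) at all $R$ and whose report $\tilde L$ is nondecreasing in each $\hat R_j$. At some instance of the above form with $|S|\ge J/3$,*
$$\Pr\Big\{V_{\max}-\tilde L\ge\frac1{200\sqrt{\log J}}\Big\}\ge1-3\alpha-o(1).$$

This covers every report $\max_\pi\{\hat V(\pi)-w(\pi)\}$ with a fixed penalty $w$, including weighted bands and PoLeCe on any submenu. At the same instance, the validated rule has $V_{\max}-L=O(\sqrt{(\log\log J)/J})$.

## 5. Conclusion

A reporting guarantee need not be paid for with a critical value for the whole menu. Beyond what any rule loses in finding a good policy, the DM gives up a small share of the sample and a number of standard errors that grows like the square root of an iterated logarithm.

The results have three limits. Optimality among all rules uses independent estimates, or a bounded condition number. The competitor's welfare is measured net of its own standard errors, so finer differences are not resolved. Finally, the constants are not tuned, and we claim no numerical gain for the six or eight programs studied by CLRS.

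## Appendix A. Proofs

We use two facts about the normal hazard rate $\eta=\phi/\bar\Phi$.

**(N1)** The function $\eta$ is increasing, $x\le\eta(x)\le1+|x|$, and $\eta(0)>1/2$. Hence, for $\lambda'\ge\lambda$, the ratio $\bar\Phi(\lambda'-x)/\bar\Phi(\lambda-x)$ is nondecreasing in $x$.

**(N2)** The log odds $\ell=\log(\Phi/\bar\Phi)$ satisfy $\ell'(x)=\eta(x)+\eta(-x)\ge\max(1,|x|)$. For $|x|\le1$, this follows from $\eta(0)+\eta(-1)>1$. Hence $\ell(x+d)-\ell(x)\ge\max(d,d^2/4)$ for $d\ge0$.

For an allocation $\pi$, the vector $u_j=\pi_j\sigma_j/s(\pi)$ is a nonnegative unit vector, and

$$(V(\pi)-t)/s(\pi)=u'\mu. \tag{5}$$

A finite menu with independent estimates corresponds to restricting $u$ to coordinate vectors.

The first lemma is the classical ranking argument; see Eaton (1967).

**Lemma 1** (Rearrangement). *Let the estimates be independent and let $Y=h\mu+Z$ with $Z\sim N(0,I)$. Let $H$ be the maximum of $u'\mu$ over feasible $u$ such that $u_i\ge u_j$ whenever $Y_i>Y_j$. For every nondecreasing $\varphi\ge0$ and every competitor with precision $h$,*
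$$\bar{\mathrm E}\,\varphi\{(V(\tilde\pi)-t)/s(\tilde\pi)\}\le\mathrm E\,\varphi(H).$$

### Proof of Lemma 1

The competitor observes $y=h\mu^\rho+Z$, where $\mu^\rho_j=\mu_{\rho(j)}$. Given $y$, the expected payoff of $u$ is proportional to $\sum_\rho\varphi(u'\mu^\rho)e^{hy'\mu^\rho}$.

Suppose that $y_i>y_j$ and $u_i<u_j$, and let $u^*$ swap these two entries of $u$. Pair the vectors $\mu^\rho$ as $v,v^*$, related by the same swap, with $v_i\ge v_j$. Replacing $u$ by $u^*$ changes the contribution of this pair by
$$\{\varphi(u^{*\prime}v)-\varphi(u'v)\}\{e^{hy'v}-e^{hy'v^*}\}\ge0.$$
We may therefore assume that $u$ is ordered like $y$. Then $u'\mu^\rho$ is at most the value of $H$ for $(\mu^\rho,y)$, whose law does not depend on $\rho$. ∎

### Proof of Proposition 1

Given the first part, the event $\{Z_{2,\hat\pi_k}\le c_k\text{ for all }k\}$ is a rectangle. Since $\sum_k1/((k+1)(k+2))=1$, it has probability at least $1-\gamma-r_n$. On this event all validated bounds are correct.

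By Proposition 3 of CLRS, $L^{\rm P}$ is correct with probability at least $1-(\alpha-\gamma)-2r_n-\delta_n$. By the same result, with probability at least $1-(\alpha-\gamma)-\beta-3r_n-\delta_n$, it is correct and $V_{\max}-L^{\rm P}$ is at most the right side of (b). Since $L\ge L^{\rm P}$, union bounds give (a) and (b).

For (c), put $t=V_{\max}-xs_0$ and $Y_\pi=(\hat V_1(\pi)-t)/\hat s_1(\pi)$. By the definition of $\hat\pi_k$,

$$\max_\pi Y_\pi\ge k\quad\Longrightarrow\quad Y_{\hat\pi_k}\ge k. \tag{6}$$

On the event in (SE), $|Y_\pi-Z_{1\pi}-a\mu_\pi|\le2\nu_n|\mu_\pi|$ and $\hat s_2\le2s/b$. Choose $\pi_0\in\Pi_0$ with $s(\pi_0)=s_0$, so that $\mu_{\pi_0}=x$. Each of the following has probability at least $1-\beta-r_n$:

- $Z_{1\pi}+a\mu_\pi+2\nu_n|\mu_\pi|\le q_k(t)$ whenever $\mu_\pi<\kappa_k$;
- $Z_{1\pi_0}\ge-z_{1-\beta}$;
- $Z_{2,\hat\pi_k}\ge-z_{1-\beta}$.

On the intersection of these events with the event in (SE), $Y_{\pi_0}\ge k$, and $Y_\pi<k$ whenever $\mu_\pi<\kappa_k$. By (6), $\mu_{\hat\pi_k}\ge\kappa_k$. Therefore $L\ge V(\hat\pi_k)-\kappa_ks(\hat\pi_k)\ge t$. ∎

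### Proof of Proposition 2

Put $d=a-h\in[3\varepsilon,4\varepsilon]$, $k^*=\lceil256(\bar k+2)/(\varepsilon\gamma\beta)\rceil$ and $\kappa=\kappa_{k^*}$. The bound on $\kappa_k$ gives
$$\bar k+1+\kappa\le k^*,\qquad\kappa+1/d\le K:=K(\bar k).$$
Only the law of $\tilde V$ matters, so we take $\tilde V=V+sZ_1/h$. Suppose the first part determines some $k\le k^*$ with $\mu_{\hat\pi_k}\ge\kappa$. Then $L\ge t$ with conditional probability at least $1-\beta$. It remains to find such a $k$.

(a) Take $k=\lceil\tilde k+d\kappa\rceil\le k^*$ and $K'=(k-\tilde k)/d\in[\kappa,K]$. The policy $\hat\pi_k$ maximizes $aV+s(Z_1-k)$, and $\tilde\pi$ maximizes $hV+s(Z_1-\tilde k)$. Adding the two optimality inequalities cancels the noise and gives
$$V(\hat\pi_k)-K's(\hat\pi_k)\ge V(\tilde\pi)-K's(\tilde\pi).$$
Thus $V(\tilde\pi)-Ks(\tilde\pi)\ge t$ implies $\mu_{\hat\pi_k}\ge\kappa$.

(b) Let $M=\max_\pi(h\mu_\pi+Z_{1\pi})$, and let $E$ be the event that the maximizer has $\mu_\pi\ge K$. By Lemma 1, the competitor succeeds with probability at most $\Pr(E)$. We may assume that $\max_\pi\mu_\pi\ge K$.

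Put $Y=a\mu+Z_1$. On $E$ we have $\max Y\ge M+d\kappa+1$, while $Y_\pi<M+d\kappa$ whenever $\mu_\pi<\kappa$. Outside an event of probability $2\beta$, we also have $\max Y\ge0$ and $\max Z_1\le\bar k$. The latter gives $Y_\pi<k^*$ whenever $\mu_\pi<\kappa$. Then $k=\min(\lfloor\max Y\rfloor,k^*)$ exceeds $Y_\pi$ for all such $\pi$, and (6) gives $\mu_{\hat\pi_k}\ge\kappa$. ∎

The next two lemmas concern allocations. Put $h_1=1-3\varepsilon$ and $h_2=a-\varepsilon$, so that $h_2\ge h_1+\varepsilon\ge3/4$. Let $Y=a\mu+Z_1$ and $A_i=\{j:Y_j\ge\lambda_i\}$. Because $Y_j\ge\lambda_i$ means $\hat R_{1j}-\lambda_i\sigma_j/a\ge t$, each nonempty $A_i$ is one of the sets $A_{ik}$.

**Lemma 2** (Shortlists). *Let $0\le c\le1/\varepsilon$ and write $d(x)=\varepsilon|x-c|$. Suppose that $0\le f\le\max(d,d^2/4)$ on $[c,\infty)$ and $-d\le f\le0$ on $(-\infty,c]$. If $\sum_jf(\mu_j)\bar\Phi(\lambda-h_2\mu_j)=w\ge0$ for some $\lambda$, then there is an $i\le D$ such that, for all $v>0$,*
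$$\Pr\Big\{\sum_{j\in A_i}f(\mu_j)<w/2-1-v\Big\}\le e^{-v}.$$

### Proof of Lemma 2

Let $F(x)=\sum_jf(\mu_j)\bar\Phi(x-\varepsilon c-h_2\mu_j)$ and $x_0=\lambda+\varepsilon c$, so that $F(x_0)=w$. We first find $i$ with $F(\lambda_i)\ge w/2-1$.

If $x_0\le\lambda_D$, take the smallest $i$ with $\lambda_i\ge x_0$. Since $f$ changes sign at $c$, (N1) gives
$$F(\lambda_i)\ge\frac{\bar\Phi(\lambda_i-ac)}{\bar\Phi(x_0-ac)}\,w\ge\frac{\bar\Phi(\lambda_i)}{\bar\Phi(x_0)}\,w\ge\frac w2.$$
If $x_0>\lambda_D$, take $i=D$. The positive terms of $F(\lambda_D)$ sum to at least $w$. A term with $y=c-\mu_j>0$ has absolute value at most
$$\varepsilon y\,\bar\Phi(\sqrt{2\log J}+h_2y)\le\varepsilon y\,\bar\Phi(h_2y)/J\le1/J.$$
Hence $F(\lambda_D)\ge w-1$.

Now put $P_j=\bar\Phi(\lambda_i-\varepsilon c-h_2\mu_j)$ and $P'_j=\Pr(j\in A_i)=\bar\Phi(\lambda_i-a\mu_j)$. Their arguments differ by $\varepsilon(\mu_j-c)$. The function $x\mapsto\log(1-P_j'+P_j'e^{-x})$ is convex and vanishes at zero. It is therefore at most $-xP_j'(x)$, where $P_j'(x)$ is the probability whose log odds are those of $P'_j$ minus $x$.

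Take $x=f(\mu_j)$. By (N2), $P'_j(x)\ge P_j$ if $\mu_j\ge c$, and $P'_j(x)\le P_j$ if $\mu_j\le c$. In both cases $-xP'_j(x)\le-xP_j$. Independence gives $\mathrm E\exp\{-\sum_{j\in A_i}f(\mu_j)\}\le e^{-F(\lambda_i)}$, and Markov's inequality finishes the proof. ∎

**Lemma 3** (Two Kinds of Candidates Suffice). *Let*
$$\Psi=\sup_{0<c\le1,\ \lambda}c\sum_j(\mu_j-c)\bar\Phi(\lambda-h_2\mu_j),\qquad Q=\sup_\lambda\sum_j\{(\mu_j)_+^2-\varepsilon^{-2}\}\bar\Phi(\lambda-h_2\mu_j).$$
*Then $I_{h_1}(\mu)\le C\varepsilon^{-2}\Psi+2Q$.*

### Proof of Lemma 3

Letting $\lambda\to\infty$ shows that $\Psi,Q\ge0$. Write $g=g_{h_2}$ and $m=m_{h_2}$. The function $m$ is nondecreasing, since its derivative is $h_2$ times a variance.

Put $r=h_1/h_2$, so that $1-r^2\ge\varepsilon$. Let $T(x,\cdot)$ be the $N(rx,1-r^2)$ density. This kernel maps $\phi(\cdot-h_2\mu_j)$ to $\phi(\cdot-h_1\mu_j)$. Consequently
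$$g_{h_1}(y)=\int g(x)T(x,y)\,dx,\qquad(m_{h_1}g_{h_1})(y)=\int m(x)g(x)T(x,y)\,dx.$$
Let $B_1$ and $B_2$ be the last integral restricted to $\{0<m\le2\}$ and to $\{m>2\}$. Then $I_{h_1}\le2\int B_1^2/g_{h_1}+2\int B_2^2/g_{h_1}$.

*Step 1: large means.* The set $\{m>2\}$ equals $(\lambda,\infty)$ for some $\lambda\in[-\infty,\infty]$. We have $\int_\lambda^\infty g\le\int_\lambda^\infty(m-1)g\le\Psi$. The Cauchy–Schwarz and Jensen inequalities give
$$\int\frac{B_2^2}{g_{h_1}}\le\int_\lambda^\infty m^2g\le\sum_j(\mu_j)_+^2\bar\Phi(\lambda-h_2\mu_j)\le Q+\varepsilon^{-2}\Psi.$$

*Step 2: small means.* Fix $x$ with $0<m(x)\le2$, and put $v=x-h_2m(x)$. Apply Jensen's inequality with weights $\phi(x-h_2\mu_j)/g(x)$. For all $y$,

$$g(y)\ge g(x)\frac{\phi(y)}{\phi(x)}e^{h_2m(x)(y-x)}=g(x)\frac{\phi(y-h_2m(x))}{\phi(v)}. \tag{7}$$

In particular $\int_x^\infty g\ge g(x)/\eta(x)$. Taking $c=m(x)/2$ gives $\Psi\ge c\int_x^\infty(m-c)g\ge c^2g(x)/\eta(x)$. Hence

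$$m(x)^2g(x)\le4(1+|x|)\Psi. \tag{8}$$

Applying $T$ to (7) gives $g_{h_1}(y)\ge g(x)\phi(y-h_1m(x))/\phi(v)$. A Gaussian integral then yields
$$\int\frac{T(x,y)^2}{g_{h_1}(y)}\,dy\le\frac{\phi(v)}{g(x)}\,\frac{e^{r^2v^2/(1+r^2)}}{\sqrt{1-r^4}}\le\frac{e^{-\varepsilon v^2/4}}{g(x)\sqrt{2\pi\varepsilon}}\le\frac{e^{-\varepsilon x^2/8}}{g(x)\sqrt\varepsilon}.$$
The last step uses $v^2\ge x^2/2-4$. By Minkowski's integral inequality and (8),
$$\Big(\int\frac{B_1^2}{g_{h_1}}\Big)^{1/2}\le2\sqrt\Psi\,\varepsilon^{-1/4}\int\sqrt{1+|x|}\;e^{-\varepsilon x^2/16}\,dx\le C\sqrt\Psi/\varepsilon.$$
Combining the two steps proves the lemma. ∎

### Proof of Proposition 3

*Step 1: the reporting guarantee.* Condition on the first part. For fixed $i$, the standardized errors of the candidates (F) are $S_k/\sqrt k$, where $S_k$ is a standard Gaussian random walk. By the exponential maximal inequality, $S_k>\xi\sqrt k$ for some $k\in[2^l,2^{l+1})$ with probability at most $e^{-\xi^2/4}$. There are at most $D^2$ pairs $(i,l)$, so the total is at most $\gamma/2$.

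The standardized errors of the candidates (S) on $A_{ik}$ are at most the norm of the positive part of $k$ independent standard normals. This norm is 1-Lipschitz and has mean at most $\sqrt{k/2}$. By Gaussian concentration, it exceeds $2\sqrt k+\xi$ with probability at most $2^{-k}e^{-\xi^2/2}$. The total is again at most $\gamma/2$. PoLeCe fails with probability at most $\alpha-\gamma$, so (1) holds.

*Step 2: a good candidate.* Let $\Lambda=\log(2D^2/(\gamma\beta))\ge1$. Then $e^{-\Lambda}\le\beta/2$ and $\xi+z_{1-\beta/2}\le4\sqrt\Lambda$. If the constant in $K_J$ is large enough, Lemma 3 gives $\Psi\ge96\Lambda/\varepsilon$ or $Q\ge96\Lambda/\varepsilon^2$. We apply Lemma 2 with $v=\Lambda$ in each case.

In the first case, choose $(c,\lambda)$ attaining at least $\Psi/2$, and take $f(x)=\varepsilon(x-c)$. Then $w\ge48\Lambda/c$. With probability at least $1-\beta/2$, the set $A=A_i$ is nonempty and
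$$\sum_{j\in A}\mu_j\ge c|A|+\frac{22\Lambda}{c\varepsilon}\ge4\sqrt{|A|\Lambda/\varepsilon}.$$
The candidate (F) on $A$ therefore has $b\,u'\mu\ge4\sqrt\Lambda$.

In the second case, take $c=1/\varepsilon$ and $f(x)=(\varepsilon^2x_+^2-1)/8$. Then $f=d/4+d^2/8$ above $c$ and $-d/4\le f\le0$ below $c$, so Lemma 2 applies. Choosing $\lambda$ to attain at least $Q/2$ gives $w\ge6\Lambda$. With probability at least $1-\beta/2$, the set $A$ is nonempty and
$$b^2\sum_{j\in A}(\mu_j)_+^2\ge\frac{|A|+8\Lambda}\varepsilon\ge8|A|+64\Lambda\ge\big(2\sqrt{|A|}+4\sqrt\Lambda\big)^2.$$
The candidate (S) with $\pi_j\propto(\mu_j)_+/\sigma_j$ on $A$ therefore has $b\,u'\mu\ge2\sqrt{|A|}+4\sqrt\Lambda$.

*Step 3: validation.* In both cases the candidate depends only on $\mu$ and the first part, and $b\,u'\mu$ exceeds its critical value by at least $z_{1-\beta/2}$. By (5), its bound is at least $t$ with conditional probability at least $1-\beta/2$. ∎

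The last lemma bounds the value of choosing a threshold in hindsight. Its constants do not depend on $J$.

**Lemma 4** (Hindsight). *Let $Y=h\mu+Z$ with $Z\sim N(0,I)$, and put*
$$W=\sup_\lambda\sum_j\mu_j1\{Y_j\ge\lambda\},\qquad w=\sup_\lambda\sum_j\mu_j\bar\Phi(\lambda-(h+\varepsilon)\mu_j).$$
*Then $\mathrm E(W-6w-x)_+\le(8/\varepsilon)e^{-\varepsilon x/8}$ for all $x\ge0$.*

### Proof of Lemma 4

*Step 1: higher precision creates a margin.* Put $x_j=\varepsilon\mu_j/2$ and $P_j(\lambda)=\Pr(Y_j\ge\lambda)$. Given $\lambda$, define $\lambda'>\max(\lambda,0)$ by $\bar\Phi(\lambda')=\bar\Phi(\lambda)/6$. Let $\omega_j=6\bar\Phi(\lambda'-(h+\varepsilon)\mu_j)$.

By (N1), $6\bar\Phi(\lambda'-h\mu_j)$ is at least $P_j$ if $\mu_j\ge0$ and at most $P_j$ if $\mu_j\le0$. The hazard rate exceeds $1/2$ on $[0,\infty)$. Thus $\omega_j\le P_je^{x_j}$ if $\mu_j\le0$. If $\mu_j\ge0$, then either $\lambda'\le(h+\varepsilon)\mu_j$ and $\omega_j\ge3$, or else $\omega_j\ge P_je^{x_j}$. Since $\sum_j\mu_j\omega_j\le6w$,

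$$\frac\varepsilon2(W-6w)\le U:=\sup_\lambda\sum_jx_j\big[1\{Y_j\ge\lambda\}-\min\{3,P_j(\lambda)e^{x_j}\}\big]. \tag{9}$$

*Step 2: truncation.* Let $\psi(x)=x+4(e^{x/2}-1-x/2)$. Comparing power series gives $\psi(x)\le x(1+e^x)/2$ for $x\ge0$. On $[-1,0]$ we have $\psi(x)\le x+x^2/2\le xe^x$. Put $\tilde x_j=\max(x_j,-1)$. Since $xe^x$ is minimized at $-1$, we get $\psi(\tilde x_j)\le x_je^{x_j}$ for every $j$.

If $x_j\le\log3$, set $\tilde Y_j=Y_j$. Otherwise define $\tau_j$ by $P_j(\tau_j)=3e^{-x_j}$, and set $\tilde Y_j=Y_j$ when $Y_j\ge\tau_j$ and $\tilde Y_j=-\infty$ when $Y_j<\tau_j$. Let $\tilde P_j(\lambda)=\Pr(\tilde Y_j\ge\lambda)$. We claim that the $j$th term in (9) is at most
$$\tilde x_j1\{\tilde Y_j\ge\lambda\}-\psi(\tilde x_j)\tilde P_j(\lambda).$$
This is immediate unless $x_j>\log3$ and $\lambda<\tau_j$. In that case the term is at most $-2x_j$, while $\psi(x_j)\tilde P_j(\lambda)\le\frac32x_j(1+e^{-x_j})\le2x_j$.

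*Step 3: Poissonization.* Let $N_j$ be independent Poisson variables with mean $\log2$. Let $\tilde Y_{j1}=\tilde Y_j$, and let $\tilde Y_{j2},\tilde Y_{j3},\dots$ be independent copies. Define
$$X(\lambda)=\sum_j\tilde x_j\Big[\sum_{l\le N_j}1\{\tilde Y_{jl}\ge\lambda\}-(\log2)\tilde P_j(\lambda)\Big],\qquad B(\lambda)=\sum_j\tilde P_j(\lambda)\big(e^{\tilde x_j/2}-1-\tilde x_j/2\big).$$
Since $\Pr(N_j\ge1)=1/2$,
$$2\,\mathrm E[X(\lambda)\mid Y]=\sum_j\tilde x_j\big[1\{\tilde Y_j\ge\lambda\}-\tilde P_j(\lambda)\big].$$
Step 2 therefore gives $U\le\mathrm E[U^*\mid Y]$, where $U^*=\sup_\lambda\{2X(\lambda)-4B(\lambda)\}$.

As $\lambda$ decreases, $X$ has independent increments, and $\exp\{X/2-(\log2)B\}$ is a martingale with mean one. Since $B\ge0$, the maximal inequality gives $\Pr(U^*>x)\le e^{-x/4}$. By Jensen's inequality, $\mathrm E(U-x)_+\le\mathrm E(U^*-x)_+\le4e^{-x/4}$. Rescaling by (9) proves the lemma. ∎

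### Proof of Proposition 4

By Lemma 1, it suffices for (a) to bound $\mathrm EH_+^2$. Let $W(c)$ and $w(c)$ be the quantities in Lemma 4 for the vector $(\mu_j-c)_j$. This shift does not change the order of the $Y_j$. Since $w(c)\le\int(m_{h+\varepsilon}-c)_+\,g_{h+\varepsilon}$, we have $2\int_0^\infty w(c)\,dc\le I_{h+\varepsilon}$.

Suppose that $H>0$. Let $u$ attain $H$, and put $v=Hu$. Then $0\le v_j\le H$, and almost surely each set $\{j:v_j>c\}$ has the form $\{j:Y_j\ge\lambda\}$. Hence
$$\frac{H^2}2=\sum_j\Big(v_j\mu_j-\frac{v_j^2}2\Big)=\int_0^H\sum_j(\mu_j-c)1\{v_j>c\}\,dc\le\int_0^HW(c)\,dc.$$
Insert $W(c)\le6w(c)+c/2+(W(c)-6w(c)-c/2)_+$ and rearrange:
$$H_+^2\le12I_{h+\varepsilon}+4\int_0^\infty\big(W(c)-6w(c)-c/2\big)_+\,dc.$$
By Lemma 4, the integral has mean at most $128/\varepsilon^2$. This proves (a).

Under the hypothesis of (b), Markov's inequality and (a) give $16K_J^2\le12I_{1-3\varepsilon}+512/\varepsilon^2$. We may take the constant in $K_J$ so that $K_J^2\ge128/\varepsilon^2$. Then $I_{1-3\varepsilon}\ge K_J^2$, and Proposition 3 applies. ∎

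### Proof of Proposition 5

Both parts use one observation. Let $\mathbb P_0$ be the law of the data at zero welfare, so that (1) gives $\mathbb P_0(L>0)\le\alpha$. Let $\mathbb P_1,\dots,\mathbb P_N$ arise by shifting the underlying standard normal vector in orthogonal directions of squared length $\frac12\log N$. The chi-squared divergence of their average from $\mathbb P_0$ is at most $(\sqrt N-1)/N$. Hence some $i$ has

$$\mathbb P_i(L>0)\le\alpha+N^{-1/4}. \tag{10}$$

(a) Take $N$ clusters. Cluster $i$ has $\lceil e^{(Ni)^2}\rceil$ policies with standard error $\tau^i$, where $\tau=1/(9N)$. Their errors are $Z_{il}=(G_i+G_{il})/\sqrt2$, with all $G$'s independent standard normals. Put $x=\frac14\sqrt{\log N}$ and $t_i=x\tau^i>0$. Under $\mathbb P_i$, welfare is $2t_i$ in cluster $i$ and zero elsewhere. This shifts $G_i$ by $2\sqrt2x$, so (10) applies.

With probability $1-o(1)$, $|\max_lZ_{il}-Ni|<N/4$ for all $i$. With the penalty $k=N(i-\frac12)\le\sqrt{\log p}$, the risk-aware rule maximizes $hV+s(Z-k)$. This criterion is negative in earlier clusters, reaches at least $N\tau^i/4$ in cluster $i$, and is at most $2N^2\tau^{i+1}<N\tau^i/4$ in later clusters. The rule thus selects from cluster $i$, where $V-xs=t_i$. Finally, $x\sim\frac18\sqrt{\log\log p}$.

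(b) Let $N=\lfloor\log_2J\rfloor$. Form blocks of sizes $n_i=2^{i-1}$ for $i\le N$, and put the remaining programs in block $N+1$. Block $i$ has standard error $\tau^i$. Put $x=\sqrt{(\log N)/8}$ and $t_i=x\tau^i/\sqrt{n_i}>0$. Under $\mathbb P_i$, returns are $2t_i$ in block $i$ and zero elsewhere. The shifts are orthogonal with length $2x$, so (10) applies.

At $t=t_i$, we have $\mu_j=x/\sqrt{n_i}$ in block $i$ and $\mu_j=-x\tau^{i-l}/\sqrt{n_i}$ in block $l\ne i$. Let the competitor put weights proportional to $1/\sigma_j$ on the programs whose $t$-statistics exceed $-\tau^{-1/2}$. This rule is symmetric. For fixed $J$ and $\tau\to0$, it keeps exactly blocks $1,\dots,i$ with probability tending to one, and
$$u'\mu\to x\sqrt{n_i/(2^i-1)}>\tfrac14\sqrt{\log N}.$$
By (3) with the same threshold, $\liminf_{\tau\to0}I_h>(\log N)/16$. Choose $\tau=\tau_J$ small enough. ∎

### Proof of Proposition 6

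Let $\delta=1/(20\sqrt{\log J})$. Draw $S$ uniformly among subsets, and set $R_j=-\delta1\{j\notin S\}$. The event $E=\{\max_j|\hat R_j|\le3\sqrt{\log J}\}$ has probability $1-o(1)$.

On $E$, the posterior log odds of $j\notin S$ equal $-\delta\hat R_j-\delta^2/2\ge-0.2$. The share of the budget placed outside $S$ therefore has posterior mean at least $0.45$. It is at least $0.1$ with posterior probability above $1/3$, and in that case $V(\tilde\pi)\le-\delta/10$. By (1),
$$\alpha\ge\tfrac13\Pr\big(E\cap\{\tilde L>-\delta/10\}\big).$$
Since $|S|\ge J/3$ with probability $1-o(1)$, some fixed $S$ of that size has $\Pr(\tilde L>-\delta/10)\le3\alpha+o(1)$. Lowering the returns outside $S$ to $-3\sqrt{\log J}$ leaves $V_{\max}=0$ unchanged and, for the same noise, cannot raise $\tilde L$. ∎
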